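# On the Number of Samples Needed to Rule Out All Wrong Structures of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Bayesian Network (BN) is identifiable when no other structure of the same or smaller size represents its distribution. Suppose that all such rival structures lie at squared Hellinger distance at least $\Delta$ from that distribution. We determine how the number of samples needed to find the correct structure grows with the number $n$ of variables. For networks of bounded degree the answer is $\Theta(n/\Delta)$. The lower bound holds for every learner, even on faithful networks with strong edges, and even if a small fraction of the edges may be wrong. Earlier lower bounds for sparse networks were logarithmic in $n$. The upper bound has no logarithmic factor, and extends to all networks with $n$ replaced by the number of parameters. We also show that the usual scores are far from optimal. The BIC score can need $e^{\Omega(n)}$ samples, and the MDL score needs $\Omega(n^2/\Delta)$ samples however its penalty is chosen.

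## 1 Introduction

A Bayesian Network describes a joint distribution by a directed acyclic graph (DAG) and a conditional probability table at each vertex. In many applications the graph[^1] is the object of interest, and there are far more variables than samples. It is therefore important to know how the required number of samples grows with the number $n$ of variables.

Zuk et al. (2006) bounded the probability that one given wrong graph receives a higher Minimum Description Length (MDL) score than the correct graph. They closed with two questions. The first is how to treat all wrong graphs together, given that their number is super-exponential, and so obtain the dependence on $n$. The second is whether another penalty would do better than that of the Bayesian Information Criterion (BIC).

Later work found several settings in which very few samples suffice. Most of them assume a form of *strong faithfulness*: adjacent variables must remain noticeably dependent under every conditioning set in some family (Kalisch and Bühlmann 2007; Brenner and Sontag 2013). Under such a condition the optimal rate for poly-forests is of order $\log n$ (Gao et al. 2025). Logarithmic rates also hold for Gaussian networks with equal noise variances (Gao et al. 2022).

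Strong faithfulness is restrictive (Uhler et al. 2013), and one attraction of score-based learning is that it seems to need less (van de Geer and Bühlmann 2013). In the large sample limit it is enough that the correct graph be the unique smallest one that fits (Raskutti and Uhler 2018). We study the quantitative form of this condition. A network has *margin* $\Delta$ if every wrong graph with no more parameters is at squared Hellinger distance at least $\Delta$ from its distribution.

For bounded degree, a union bound of the kind used in distribution learning (Friedman and Yakhini 1996; Canonne et al. 2017; Brustle et al. 2020; Bhattacharyya et al. 2025) shows that $O(n\log(n/\Delta)/\Delta)$ samples suffice. The lower bounds known to us grow like $\log n$ (Ghoshal and Honorio 2017; Gao et al. 2025). We close this exponential gap, and answer both questions of Zuk et al. in terms of the margin. The table gives worst-case rates for networks whose degree is bounded by a sufficiently large constant.

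| Learner | Number of samples | Source |
|---|---|---|
| Told a correct ordering of the variables | $O(\log(n/\Delta)/\Delta)$ | Section 4 |
| Best possible | $\Theta(n/\Delta)$ | Theorems 1, 2 |
| MDL with the best penalty | $n^2/\Delta$, up to a logarithm | Proposition 2, Theorem 4 |
| BIC | at least $e^{cn}$ | Theorem 3 |

Thus identifiability, even with a constant margin, does not allow learning with $o(n)$ samples.

The lower bound comes from a distribution whose smallest representations form an error-correcting code. A faint signal, spread over the whole network, selects one codeword. Every other codeword is far away, but finding the right one amounts to decoding over a very noisy channel. The building block is a pair of variables that behave as if they had a hidden common cause, a device which Chickering et al. (2004) used to prove NP-hardness. For the upper bound, we show that the data reduce the super-exponential set of graphs to a list of exponential size.

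Section 2 gives definitions and two standard estimates. Section 3 proves the matching upper and lower bounds. Section 4 treats the MDL score, and Section 5 discusses the scope of the results.

[^1]: Throughout, recovering a graph means recovering its Markov equivalence class.

## 2 Preliminaries and Definitions

We consider $n$ binary variables with values $\pm1$, and identify each variable with a vertex. Logarithms are natural. A BN is a pair $B=\langle G,\Theta\rangle$, where $G=\langle V,E\rangle$ is a DAG and $\Theta$ lists the conditional probabilities of each $v$ given its parents $Pa_G(v)$. The smallest of these probabilities is $\gamma(B)$.

The distributions that factorize according to $G$ form a compact set $\mathcal M(G)$. The dimension of $G$ is

$$|G|=\sum_{v}2^{|Pa_G(v)|}\ \ge\ n+|E|. \tag{1}$$

Two graphs are *equivalent* if they have the same $\mathcal M(G)$. They then have the same skeleton and dimension. A graph is a *P-map* for $P$, and $P$ is *faithful* to it, if it implies exactly the conditional independences of $P$.

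The learner receives $N$ independent samples from the distribution $P$ of a network with graph $G^*$. We write $\hat H$ and $\hat I$ for empirical entropy and mutual information. The maximized log-likelihood and the MDL score are

$$LL_N(G)=-N\sum_v\hat H(v\mid Pa_G(v)),\qquad S_N(G)=LL_N(G)-|G|\,\Psi. \tag{2}$$

The *MDL learner* returns a DAG of highest score, breaking ties by any rule. The penalty $\Psi$ may be any number fixed before the data are seen. BIC is the case $\Psi=\frac12\log N$.

The Hellinger distance $h$ is given by $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}=\frac12\|\sqrt P-\sqrt Q\|_2^2$. We put $h(P,G)=\min_{Q\in\mathcal M(G)}h(P,Q)$.

A *rival* of $G^*$ is a DAG $G$, of any degree, that is not equivalent to $G^*$ and has $|G|\le|G^*|$. The *margin* of the network is

$$\Delta(B)=\min_{G\text{ a rival of }G^*}h^2(P,G), \tag{3}$$

or $1$ if there is no rival. It is positive exactly when $G^*$ is, up to equivalence, the unique graph of least dimension that represents $P$.

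### 2.1 Properties of the Distance and of the Likelihood

The distance $h$ is a metric. It does not increase when a function is applied to both distributions, and it is subadditive over products. We also use $h^2(P,Q)\le D(P\|Q)\le\chi^2(P\|Q)$, where $D$ is the relative entropy and $\chi^2(P\|Q)=\sum(P-Q)^2/Q$.

The next two lemmas are standard; see Barron and Cover (1991) and Kamath et al. (2015) for arguments of this kind.

**Lemma 1** *Let $\Lambda_Q=\prod_{i=1}^M Q(z^{(i)})/P(z^{(i)})$, where the $z^{(i)}$ are independent samples from $P$. For every real $s$ and every $t>0$,*

$$\Pr(\log\Lambda_Q\ge-s)\le e^{s/2-Mh^2(P,Q)},\qquad \Pr(\log\Lambda_Q\le-t)\le\frac{M\,D(P\|Q)+1}{t}. \tag{4}$$

**Proof** We have $\mathbb E\sqrt{\Lambda_Q}=(1-h^2)^M$, and Markov's inequality gives the first bound. The positive part of $\log\Lambda_Q$ has mean at most $\mathbb E\Lambda_Q\le1$. Its negative part therefore has mean at most $M\,D(P\|Q)+1$, which gives the second. ∎

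Given $M$ samples, a vertex $v$ and a set $S\not\ni v$, the *add-one table* is

$$T_{v,S}(z_v\mid z_S)=\frac{\#(z_v,z_S)+1}{\#(z_S)+2},$$

where $\#$ counts occurrences in the sample. Write $Pa(v)=Pa_{G^*}(v)$, and let $P_v$ be the true table of $v$.

**Lemma 2** *Put $e_v=\mathbb E_{z\sim P}[P_v/T_{v,Pa(v)}]-1$. Then $e_v\ge0$, and the mean of $\sum_ve_v$ over the sample is at most $|G^*|/M$.*

**Proof** The quantity $e_v$ is an average of $\chi^2$ divergences, so it is nonnegative. Recall that $\theta\,\mathbb E[1/(Y+1)]\le1/(k+1)$ for $Y\sim Binomial(k,\theta)$.

Fix a parent configuration of probability $\pi$, and suppose it was seen $k$ times. The conditional mean of $\sum_{z_v}P_v^2/T_{v,Pa(v)}-1$ is at most $\frac{k+2}{k+1}-1=\frac1{k+1}$. Since $k\sim Binomial(M,\pi)$, this configuration contributes at most $1/(M+1)$. There are $|G^*|$ configurations in all. ∎

## 3 Learning the Correct Structure

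### 3.1 An Upper Bound for All Networks

The learner is given numbers $K\ge|G^*|$ and $0<\Delta\le\Delta(B)$. Nothing is assumed about degrees, positivity or faithfulness. The sample is split into three parts of size $M=\lceil900K/\Delta\rceil$.

The first part gives the tables $T_{v,S}$. By Lemma 2, with probability at least $19/20$,

$$\sum_ve_v\le 20K/M\le\Delta/2. \tag{5}$$

The second part is used to compare parent sets. For $v\in U\subset V$, let $\hat S(v,U,k)$ be the $k$-element set $S\subset U\setminus\{v\}$ whose table $T_{v,S}$ has the highest conditional likelihood on the second part.

**Lemma 3** *Assume eq. 5. With probability at least $1-4^Ke^{-MΔ/2}$, we have $\hat S(v,U,|Pa(v)|)=Pa(v)$ whenever $U\setminus\{v\}$ contains $Pa(v)$ and no descendant of $v$.*

**Proof** Let $\Lambda_S$ be the product of $T_{v,S}/P_v$ over the second part. Let $S\ne Pa(v)$ be a set of $|Pa(v)|$ non-descendants of $v$. Making $S$ the parent set of $v$ gives a DAG with the same dimension and a different skeleton, hence a rival. Using the table $T_{v,S}$ at $v$ gives a distribution on this rival whose likelihood ratio is $\Lambda_S$. By Lemma 1,

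$$\Pr(\Lambda_S\ge e^{-M\Delta})\le e^{-M\Delta/2}.$$

For the true parents, $\mathbb E[1/\Lambda_{Pa(v)}]=(1+e_v)^M\le e^{M\Delta/2}$, so $\Pr(\Lambda_{Pa(v)}\le e^{-M\Delta})\le e^{-M\Delta/2}$. There are at most $n2^{n}\le4^K$ pairs $(v,S)$. ∎

It remains to find an ordering. Naming one takes about $n\log n$ bits, but far fewer are needed when the parents of each removed vertex can be looked up.

**Lemma 4** *From the function $\hat S$ one can construct a list of at most $4^K$ DAGs, which contains $G^*$ whenever the conclusion of Lemma 3 holds.*

**Proof** The following procedure reads a string of bits. It starts with $U=V$ and all vertices unmarked. While $U$ is nonempty, it takes the first unmarked $v\in U$ and reads one bit.

- If the bit is 0, it marks $v$.
- If the bit is 1, it reads a number $k$ in unary and gives $v$ the parents $\hat S(v,U,k)$. It then unmarks these parents and removes $v$ from $U$.

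The list consists of the graphs produced by the strings of length $2K$ on which the procedure finishes.

Consider the run in which the bit is 1 exactly when $v$ has no $G^*$-child in $U$, and $k=|Pa(v)|$. By induction three properties hold: $U$ is closed under taking ancestors, each removed vertex receives its true parents, and each marked vertex has a child in $U$. The last property ensures that an unmarked vertex is always available. So the run produces $G^*$.

Each vertex is examined once, and at most once more for each of its children. This takes at most $n+|E|$ bits, and the unary numbers take another $n+|E|$. By eq. 1 the total is at most $2K$. ∎

**Theorem 1** *There is a learner that, given $K$, $\Delta$ and $3\lceil900K/\Delta\rceil$ samples from any network with $|G^*|\le K$ and margin at least $\Delta$, returns the correct structure with probability at least $7/8$.*

**Proof** For each $G$ in the list put $Q_G=\prod_vT_{v,Pa_G(v)}$. Let $\hat Q$ be the candidate of highest likelihood on the third part. The learner returns a DAG $\hat G$ of least dimension subject to $h(\hat Q,\hat G)<\sqrt\Delta/2$.

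Assume eq. 5 and the conclusion of Lemma 3. Then $Q_{G^*}$ is a candidate, and $D(P\|Q_{G^*})\le\sum_ve_v\le20K/M$. By Lemma 1, its log-likelihood ratio exceeds $-420K$ with probability at least $19/20$. The probability that some candidate with $h^2(P,Q_G)\ge\Delta/4$ reaches this value is at most

$$4^Ke^{210K-M\Delta/4}\le e^{-13}.$$

The four failure probabilities sum to less than $1/8$. Outside these events, $h(P,\hat Q)<\sqrt\Delta/2$. Then $G^*$ satisfies the constraint, so $|\hat G|\le|G^*|$. Also $h(P,\hat G)<\sqrt\Delta$, so $\hat G$ is not a rival. It is therefore equivalent to $G^*$. ∎

A majority vote over $O(\log(1/\delta))$ independent runs reduces the error probability to $\delta$.

### 3.2 A Lower Bound for All Learners

We build networks from an undirected graph $\Gamma$ on $\{1,\dots,m\}$. Three bounded-degree families of graphs $\Gamma$ will be used, and $r\ge2$ is an absolute constant larger than all their degrees. Constants implied by $O(\cdot)$ depend only on $r$.

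Let $\mathcal B(n,\Delta)$ be the class of networks on $n$ variables such that:

- every vertex has at most $4r$ neighbors;
- $\gamma\ge1/5$;
- the graph is a P-map;
- the margin is at least $\Delta$.

By Theorem 1, this class can be learned from $O(n/\Delta)$ samples.

For each $j\le m$ we take two variables $u_j,v_j$, a set $A_j$ of $r+1$ variables, and a set $R_j$ of $r-\deg(j)\ge1$ variables. One element $a_j\in A_j$ is singled out. Put

$$C_j=R_j\cup\{u_i:i\text{ adjacent to }j\},\qquad F_j=A_j\cup C_j\cup\{u_j,v_j\}.$$

Thus $|C_j|=r$ and $|F_j|=2r+3$. The elements of $A_j\cup R_j\cup\{v_j\}$ lie in no other $F_i$, and we call them *private* to $j$. Variables outside all the $F_j$ may be added to reach any total $n\ge(2r+3)m$. All variables other than the $u_j$ and $v_j$ are called *sources*.

Each independent set $J$ of $\Gamma$ defines a graph $G_J$, in which the sources have no parents and

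$$\begin{aligned}j\notin J:&\quad Pa(u_j)=A_j,&Pa(v_j)&=F_j\setminus\{v_j\},\\ j\in J:&\quad Pa(v_j)=C_j,&Pa(u_j)&=F_j\setminus\{u_j\}.\end{aligned} \tag{6}$$

This graph is acyclic. A topological order is: the sources, the $u_j$ with $j\notin J$, the $v_j$ with $j\in J$, the $u_j$ with $j\in J$, and the remaining $v_j$. Its degrees are at most $4r$, and

$$|G_J|=|G_\emptyset|-2^r|J|. \tag{7}$$

Let $\mathcal W_j$ consist of the sets $W\subset F_j$ with $|W|\ge2$ that satisfy one of

$$\{u_j,v_j\}\subset W,\qquad u_j\in W\subset A_j\cup\{u_j\},\qquad v_j\in W\subset C_j\cup\{v_j\}.$$

Each of them contains a vertex private to $j$. Write $z^W$ for the product of the variables in $W$, and let $\phi_j=\sum_{W\in\mathcal W_j}z^W$. Fix a constant $\eta>0$ with $\eta|\mathcal W_j|\le1/4$, small enough for Lemma 5 below. For an independent set $J^*$ and $0\le\tau\le1/4$, define

$$\kappa_j=\tfrac14\big(1+\eta\phi_j+\tau\,1_{\{j\notin J^*\}}\,a_jv_j\big),\qquad P_{J^*}=2^{-(n-2m)}\prod_{j=1}^m\kappa_j. \tag{8}$$

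For $\tau=0$ this does not depend on $J^*$, and we call it $P_0$.

Each $\kappa_j$ is a conditional distribution of $(u_j,v_j)$ given $A_j\cup C_j$, with values in $[1/8,3/8]$. Its sum over $v_j$ depends only on $u_j$ and $A_j$. When the term in $\tau$ is absent, its sum over $u_j$ depends only on $v_j$ and $C_j$. Hence

$$P_{J^*}\in\mathcal M(G_{J^*})\cap\mathcal M(G_\emptyset),\qquad P_0\in\mathcal M(G_J)\ \text{ for every independent }J, \tag{9}$$

with all table entries at least $1/4$.

The factorization over $G_\emptyset$ shows two more facts. The law of $A_j\cup C_j$ does not depend on $\tau$, and $\kappa_j$ is the conditional law of $(u_j,v_j)$ given these variables. Bounding the relative entropy of each kernel by its $\chi^2$ divergence, we get

$$D(P_{J^*}\|P_0)\le2m\tau^2. \tag{10}$$

#### 3.2.1 Graphs which Nearly Fit $P_0$

For a DAG $G$, let $\mathcal W(G)$ be the family of sets $W$ having an element $w$ with $W\setminus\{w\}\subset Pa_G(w)$. This element is unique, and we call it the *top* of $W$. Counting sets by their tops gives $|\mathcal W(G)|=|G|$. The family is the characteristic imset of Studený et al. (2010). Its use near the uniform distribution is in the spirit of Evans (2020).

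Call $G$ *admissible* if $\mathcal W(G)$ contains every $\mathcal W_j$.

**Lemma 5** *If $\eta$ is small enough in terms of $r$, there is a constant $\Delta_0>0$, independent of $n$ and $\Gamma$, such that $h^2(P_0,G)\ge\Delta_0$ for every $G$ that is not admissible.*

**Proof** Take $W\in\mathcal W_j\setminus\mathcal W(G)$ and a topological order of $G$. Let $w$ be the last element of $W$, and let $U$ consist of $w$ and all earlier vertices. Some $x\in W\setminus\{w\}$ is not a parent of $w$. So every $Q\in\mathcal M(G)$ makes $x$ and $w$ independent given $U'=U\setminus\{x,w\}$.

We compute the corresponding conditional law under $P_0$. Let $\mathcal J$ be the set of the at most $2r$ indices $i$ for which $F_i$ contains $x$ or $w$. Let $\mu$ be the distribution proportional to $\prod_{i\notin\mathcal J}(1+\eta\phi_i)$, a function that does not involve $x$ or $w$. For fixed $z_{U'}$, the conditional table $p$ of $(x,w)$ under $P_0$ is proportional to

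$$\psi(x,w)=\mathbb E_\mu\Big[\prod_{i\in\mathcal J}(1+\eta\phi_i)\ \Big|\ z_U\Big].$$

Each variable lies in at most $r$ of the sets $F_i$. Under $\mu$, and also under $P_0$, its conditional mean given all other variables is therefore $O(\eta)$. It follows that $\mathbb E_\mu[z^Y\mid z_U]=O(\eta)$ whenever $Y\not\subset U$. Hence

$$\psi=1+\eta\sum_{i\in\mathcal J}\ \sum_{Y\in\mathcal W_i,\ Y\subset U}z^Y+O(\eta^2),$$

and, viewing $\psi$ as a $2\times2$ matrix,

$$\det\psi=4\eta\sum_{i\in\mathcal J}\ \sum_{Y\in\mathcal W_i,\ \{x,w\}\subset Y\subset U}z^{Y\setminus\{x,w\}}+O(\eta^2). \tag{11}$$

Let $\mathcal E$ be the event that all variables in $U'\cap\bigcup_{i\in\mathcal J}F_i$ equal $+1$. For small $\eta$ we have $P_0(\mathcal E)\ge3^{-2r(2r+3)}$. On $\mathcal E$ every term of the sum in eq. 11 equals 1, and the term $Y=W$ is present. The entries of $\psi$ sum to $4+O(\eta)$, so $\det p\ge\eta/8$ for small $\eta$.

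The entrywise square root of $p$ has Frobenius norm 1 and determinant

$$\frac{\det p}{\sqrt{p_{++}p_{--}}+\sqrt{p_{+-}p_{-+}}}\ge\frac\eta4.$$

Its smaller singular value, which is its distance from the matrices of rank at most one, is thus at least $\eta/4$. For $Q\in\mathcal M(G)$, the matrix $\sqrt{Q(x,w,z_{U'})}$ has rank at most one. Summing over $z_{U'}\in\mathcal E$ gives

$$h^2(P_0,Q)\ge\tfrac12\,3^{-2r(2r+3)}(\eta/4)^2=:\Delta_0.\qquad∎$$

We next show that the small admissible graphs are essentially the graphs $G_J$.

**Lemma 6** *For every admissible $G$ there is an independent set $J$ such that $s=|G|-|G_J|\ge0$, and at most $(2r+4)s$ vertices have different parents in $G$ and in $G_J$.*

**Proof** Let $w_j$ be the top of $F_j$ in $G$, and put $J=\{j:w_j=u_j\}$. If $i,j\in J$ were adjacent, $u_i$ and $u_j$ would be parents of each other. So $J$ is independent. Call $j$ *regular* if $w_j\in\{u_j,v_j\}$, and put $b=(2^{r+1}-1)2^r$.

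Every subset of $F_j$ containing $w_j$ belongs to $\mathcal W(G)$. Among those that have at least two elements and are not in $\mathcal W_j$, we select a family $\mathcal X_j$ as follows.

- If $j$ is regular, take all of them. When $w_j=v_j$, these are the sets that contain $v_j$, omit $u_j$ and meet $A_j$. There are $b$ of them.
- If $w_j\in A_j$, there are $2^{2r+1}-1>b$ such sets omitting $u_j$. Take $b+1$ of them.
- If $w_j\in C_j$, there are $3b/2$ such sets that meet $A_j$ and do not contain both $u_j$ and $v_j$. Take $b+1$ of them.

All the families $\mathcal W_j$ and $\mathcal X_j$ are pairwise disjoint. Indeed, the sets in $\mathcal W_j$, and those in $\mathcal X_j$ for irregular $j$, contain a vertex private to $j$. The sets in $\mathcal X_j$ for different regular $j$ have different tops.

Call a member of $\mathcal W(G)$ *surplus* if it is neither a singleton nor in one of these families. In $G_J$ itself every index is regular and no set is surplus. Comparing the two counts gives

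$$s=\#\{\text{irregular indices}\}+\#\{\text{surplus sets}\}. \tag{12}$$

Call $j$ *spoiled* if some edge of $G_J$ into $u_j$ or $v_j$ is absent from $G$ or reversed in it. Irregular indices are spoiled. A regular index can be spoiled in only two ways.

- We have $w_j=v_j$, and the top of $A_j\cup\{u_j\}$ lies in $A_j$. Then $G$ has an edge inside $A_j$.
- We have $w_j=u_j$, and the top of $C_j\cup\{v_j\}$ lies in $C_j$. Then $G$ has an edge inside $C_j$ with an endpoint in $R_j$.

In both cases the edge is a surplus subset of $F_j$ containing a vertex private to $j$. By eq. 12, at most $s$ indices are spoiled.

Consider a vertex that lies in no $F_j$ with $j$ spoiled, and is not the head of a surplus edge. It has all its $G_J$-parents. Every edge of $G$ into it belongs to $\mathcal W_j\cup\mathcal X_j$ for an unspoiled $j$, and so is an edge of $G_J$ with the same direction. Its parents in the two graphs therefore agree. At most $(2r+3)s+s$ vertices were excluded. ∎

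In particular, the graphs of least dimension that represent $P_0$ are exactly the $G_J$ with $J$ a maximum independent set.

#### 3.2.2 The Effect of the Perturbation

The terms in $\tau$ break the tie among these graphs. Each is tiny, but their effects add up.

**Lemma 9** *Let $J$ and $J^*$ be independent sets, and let $G$ be a DAG that differs from $G_J$ in the parents of at most $t$ vertices. If $k=|J\setminus J^*|-rt\ge0$, then*

$$h^2(P_{J^*},G)\ge\tfrac19\big(1-e^{-k\tau^2/8}\big). \tag{13}$$

**Proof** We count a vertex among its own ancestors. For $j\in J$, the ancestors of $v_j$ in $G_J$ are $v_j$, the set $C_j$, and the sets $A_i$ with $i$ adjacent to $j$. The only ancestor of $a_j$ is $a_j$. A given vertex occurs in these lists for at most $r$ indices $j\in J$.

So there is a set $J'\subset J\setminus J^*$ of at least $k$ indices for which all these ancestors have the same parents in $G$ as in $G_J$. Put $\mathbf a=(a_j)_{j\in J'}$ and $\mathbf v=(v_j)_{j\in J'}$. Since $J$ is independent, $\mathbf a$ and $\mathbf v$ have no common ancestor in $G$. They are thus independent under every $Q\in\mathcal M(G)$. Writing $P=P_{J^*}$, we obtain

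$$h(P_{\mathbf{av}},P_{\mathbf a}\otimes P_{\mathbf v})\le h(P_{\mathbf{av}},Q_{\mathbf{av}})+h(Q_{\mathbf a},P_{\mathbf a})+h(Q_{\mathbf v},P_{\mathbf v})\le3h(P,Q). \tag{14}$$

In eq. 8, sum out the $v_i$ with $i\notin J$, and then the $u_j$ with $j\in J$. This shows that, given $\bigcup_{j\in J}C_j$, the pairs $(a_j,v_j)$ with $j\in J'$ are independent, with laws of the form

$$\tfrac14\big(1+\eta\,v_j\,g_j(C_j)+\tau a_jv_j\big).$$

Hence under $P$ the products $a_jv_j$ are independent with mean $\tau$. Under $P_{\mathbf a}\otimes P_{\mathbf v}$ they are independent with mean 0, because $\mathbf a$ is uniform. Since $\frac12(\sqrt{1+\tau}+\sqrt{1-\tau})\le1-\tau^2/8$, the square of the left side of eq. 14 is at least $1-e^{-k\tau^2/8}$. ∎

Put $\rho=r(2r+4)2^r$. We say that an independent set $J^*$ is *$\beta$-isolated* if every other independent set $J$ with $|J|\ge|J^*|$ satisfies

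$$|J\setminus J^*|\ge\beta m+\rho\,(|J|-|J^*|). \tag{15}$$

**Proposition 1** *Let $J^*$ be $\beta$-isolated, let $\Delta$ be small enough in terms of $r$ and $\beta$, and set $\tau^2=288\Delta/(\beta m)$. Then the network with graph $G_{J^*}$ and distribution $P_{J^*}$ has margin at least $2\Delta$, and $D(P_{J^*}\|P_0)\le576\Delta/\beta$.*

**Proof** For small $\Delta$ we have $\tau\le1/4$, and the bound on $D$ is eq. 10. Let $G$ be a rival. If $G$ is not admissible, Lemma 5 gives

$$h(P_{J^*},G)\ge\sqrt{\Delta_0}-\sqrt{576\Delta/\beta},$$

which exceeds $\sqrt{2\Delta}$ for small $\Delta$.

If $G$ is admissible, take $J$ and $s$ from Lemma 6. By eq. 7, $0\le s\le2^r(|J|-|J^*|)$. If $J=J^*$, then $s=0$ and $G=G_{J^*}$, which is not a rival. So eq. 15 applies, and Lemma 9 holds with $k\ge\beta m$. Provided $36\Delta\le1$, this gives $h^2(P_{J^*},G)\ge(1-e^{-36\Delta})/9\ge2\Delta$. ∎

These distributions are not faithful, but this is easily repaired. For a fixed DAG, the parameters for which it is not a P-map have measure zero (Meek 1995). The margin is continuous in the parameters, and so is the probability of any event concerning $N$ samples. A network of our construction with margin at least $2\Delta$ is therefore a limit of members of $\mathcal B(n,\Delta)$ with the same graph. If a learner succeeds on it with probability at most $1/10$, it succeeds on all sufficiently close members with probability at most $1/8$. We use this in each of the remaining theorems.

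**Theorem 2** *There are constants $c,\Delta_1>0$ with the following property. Let $n$ be large, $\Delta\le\Delta_1$ and $N\le cn/\Delta$. For every learner there is a network in $\mathcal B(n,\Delta)$ on which, with probability at least $7/8$, the learned skeleton differs from the correct one in at least $cn$ pairs of vertices.*

**Proof** We use the codes of Gallager (1963). For every large $\ell$ divisible by 6, there is an $(\ell/2)\times\ell$ matrix over $GF(2)$, with six ones in each row and three in each column, whose kernel has no nonzero vector of weight below $\ell/50$. The kernel contains at least $2^{\ell/2}$ codewords.

A vertex of $\Gamma$ is a row together with an even-parity assignment to its six coordinates. Two vertices are adjacent if they give some coordinate different values. Then $m=16\ell$, and all degrees are below $13\cdot32$. Take $\ell$ as large as possible subject to $(2r+3)m\le n$.

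An independent set has at most one vertex for each row. Those with one vertex for every row correspond exactly to the codewords. Two codewords differ in at least $\ell/50$ coordinates, and hence on at least $\ell/100$ rows. So every maximum independent set is $\beta$-isolated with $\beta=1/1600$, and Proposition 1 applies to all of them.

Choose $J^*$ uniformly among these sets and draw the samples from $P_{J^*}$. The mutual information between $J^*$ and the samples is at most $N\max_{J^*}D(P_{J^*}\|P_0)$. By Fano's inequality (Cover and Thomas 1991), any estimate of $J^*$ is correct with probability at most

$$\frac{576N\Delta/\beta+\log2}{(\ell/2)\log2}. \tag{16}$$

This is at most $1/10$ when $c$ is small and $n$ is large.

Finally, $a_j$ and $v_j$ are adjacent in $G_J$ exactly when $j\notin J$. The skeletons of two codewords thus differ in at least $2\beta m$ pairs, and a skeleton with fewer than $\beta m$ errors determines $J^*$. ∎

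No edge of these networks is weak. Deleting any edge of $G_{J^*}$ leaves a graph that is not admissible, whose distance from the distribution is bounded below independently of $n$ and $\Delta$.

Theorem 2 also holds if graphs with no more *edges* than $G^*$ are counted as rivals, as in Raskutti and Uhler (2018). To see this, count only two-element sets in Lemma 6. An index contributes $r$ pairs outside $\mathcal W_j$ if $w_j=u_j$, and $r+1$ if $w_j=v_j$. Otherwise it contributes at least $r+2$ such pairs with a private vertex. So the admissible graphs with the fewest edges are again the $G_J$ with $J$ maximum.

## 4 Learning with the MDL Score

The learner of Theorem 1 does not maximize a score of the form in eq. 2. We now show that no such score can match it. We begin with what a large penalty does achieve.

**Proposition 2** *Let $|G^*|\le K$, let the margin be at least $\Delta$, and put $\lambda=\log(10(n+1)(N+1)^2)$. If $\Psi=2\lambda(K+2)$ and $N\Delta>\lambda K(K+3)$, the MDL learner is correct with probability at least $8/9$.*

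**Proof** By eq. 1, a DAG of dimension $k$ can be written with $k$ symbols, each a vertex or a separator. Each maximum likelihood parameter takes one of at most $(N+1)^2$ values. So at most $(e^\lambda/10)^k$ fitted distributions of dimension $k$ can occur.

Apply Lemma 1 to each of them, and recall that $LL_N(G^*)$ is at least the log-likelihood of $P$. With probability at least $1-\sum_{k\ge1}10^{-k}=8/9$, every $G$ satisfies

$$LL_N(G)-LL_N(G^*)\le2\lambda|G|-2Nh^2(P,G). \tag{17}$$

If $|G|>|G^*|$, then $|G|\le(K+1)(|G|-|G^*|)$, and the extra penalty exceeds the right side. If $G$ is a rival, then $S_N(G)-S_N(G^*)\le2\lambda K+K\Psi-2N\Delta<0$. ∎

If a correct ordering is known and the in-degree is bounded, the same argument applies to each vertex separately, with $K$ replaced by a constant. A union bound over the vertices then shows that $O(\log(n/\Delta)/\Delta)$ samples suffice. The linear growth in Theorem 2 is thus the price of not knowing the ordering.

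For the lower bounds we compare the graphs $G_J$. By the chain rule for entropy,

$$LL_N(G_J)=LL_N(G_\emptyset)+\sum_{j\in J}\xi_j,\qquad \xi_j=N\hat I(u_j;C_j\mid A_j)-N\hat I(v_j;A_j\mid C_j). \tag{18}$$

Both conditional independences hold under $P_0$. An empirical conditional information is the least relative entropy from the empirical law to a law satisfying that independence. Therefore, for any data, each of the two terms of $\xi_j$ lies between 0 and

$$\zeta_j=N\chi^2\big(\hat P_{F_j}\,\|\,(P_0)_{F_j}\big), \tag{19}$$

where the subscript denotes the marginal on $F_j$. In particular $|\xi_j|\le\zeta_j$.

### 4.1 Small Penalties

**Theorem 3** *There are constants $c_1>0$ and $N_0$ with the following property. Let $n$ be large, $N\ge N_0$ and $\Psi\le c_1n$. Then on some network in $\mathcal B(n,\Delta_0/2)$ the MDL learner is correct with probability at most $1/8$. For BIC, a single network has this property for all $N_0\le N\le e^{2c_1n}$.*

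**Proof** Let $\Gamma$ have vertices $x_0,\dots,x_\ell$ and $y_i,y_i'$ for $1\le i\le\ell$, with $\ell$ as large as $n$ allows. Join $y_i$ to $y_i'$, and join both to $x_{i-1}$ and $x_i$.

An independent set that uses $t\ge1$ of the pairs $\{y_i,y_i'\}$ excludes at least $t+1$ of the $x_i$. So $J^*=\{x_0,\dots,x_\ell\}$ is the unique maximum independent set. By Lemmas 5 and 6, the network with graph $G_{J^*}$ and distribution $P_0$ has margin at least $\Delta_0$.

Choosing one of $y_i,y_i'$ for each $i$ gives an independent set $J$ with $|G_J|=|G_{J^*}|+2^r$. For the best choice, $S_N(G_J)-S_N(G_{J^*})=Z-2^r\Psi$, where

$$Z=\sum_{i=1}^\ell\frac{\xi_{y_i}+\xi_{y_i'}}2-\sum_{i=0}^\ell\xi_{x_i}+\sum_{i=1}^\ell\frac{|\xi_{y_i}-\xi_{y_i'}|}2. \tag{20}$$

We estimate the mean and variance of $Z$. Each summand depends on boundedly many variables, whose joint law is one of finitely many strictly positive laws. The limits below, as $N\to\infty$, are therefore uniform in $i$ and $n$. The Pearson statistics $\zeta_j$ have second moments bounded in $N$, so convergence in law implies convergence of means.

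By Wilks' theorem, the two terms of $2\xi_j$ converge to chi-square variables with $(2^r-1)2^{r+1}$ and $(2^{r+1}-1)2^r$ degrees of freedom. Thus $\mathbb E\xi_j\to-2^{r-1}$ for every $j$. The first two sums in eq. 20 together have mean $\ell\cdot o(1)+O(1)$.

For the third sum, write $y=y_i$ and $y'=y_i'$. Then $\xi_y-\xi_{y'}=Nf(\hat P)$, where $f$ is a signed sum of four conditional informations of the marginal on $F_y\cup F_{y'}$. Each is smooth near $P_0$ and attains its minimum 0 there. Hence $Nf(\hat P)$ converges in law to half the Hessian form of $f$, evaluated at a Gaussian vector that is nondegenerate on the tangent space of the simplex.

This form is not zero. To see this, add $\tau a_yv_y/4$ to the kernel $\kappa_y$ alone, which moves the distribution along a line. Three of the four informations remain 0, while $I(v_y;A_y\mid C_y)\ge\tau^2/2$ by Pinsker's inequality. So $\mathbb E|\xi_y-\xi_{y'}|$ has a positive limit. It follows that $\mathbb EZ\ge2c_2\ell$ for a constant $c_2>0$, all $N\ge N_0$ and all large $\ell$.

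Generating the samples along $G_\emptyset$ shows that $\xi_j$ depends only on independent randomness attached to $j$ and its neighbors in $\Gamma$. Each summand in eq. 20 is thus independent of all but $O(1)$ others, and $\mathrm{Var}\,Z=O(\ell)$. By Chebyshev's inequality, $Z>c_2\ell$ with probability $1-O(1/\ell)$.

Choose $c_1$ so that $2^rc_1n\le c_2\ell$. On this event a wrong graph outscores $G_{J^*}$. The claim about BIC involves finitely many values of $N$, so one faithful approximation serves for all of them. ∎

Theorem 3 also covers penalties of order $\log n+\log N$, such as the extended BIC of Foygel and Drton (2010).

### 4.2 Arbitrary Penalties

A penalty of order $n$ is thus necessary. But such a penalty gives a reward of order $n^2$ to any rival with linearly fewer parameters.

**Theorem 4** *There are constants $c,\Delta_1>0$ with the following property. Let $n$ be large, $\Delta\le\Delta_1$ and $N\le cn^2/\Delta$. For every $\Psi$ there is a network in $\mathcal B(n,\Delta)$ on which the MDL learner is correct with probability at most $1/8$.*

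**Proof** If $N<N_0$, apply Theorem 2. If $N\ge N_0$ and $\Psi\le c_1n$, apply Theorem 3. So assume $\Psi>c_1n$.

We use cubic expanders (Bollobás 1988). There is an $\alpha>0$ such that for every large even $q$, some 3-regular graph on $q$ vertices satisfies $|\bar U|\ge(1+\alpha)|U|$ whenever $|U|\le q/2$. Here $\bar U$ is $U$ together with its neighbors. Fix an integer $L>1/\alpha$, and put $t=\lfloor q/(4\rho)\rfloor$.

The graph $\Gamma$ is bipartite. Its left side $J^*$ has $L$ copies of each vertex of the expander. Its right side $Y$ has $L$ copies of each vertex, and one further copy for $t$ of the vertices. A left copy of $x$ is joined to a right copy of $y$ when $x$ and $y$ are equal or adjacent. The degrees are at most $4(L+1)$, a bound that does not depend on $r$. Take $q$ as large as $n$ allows.

Let $J\ne J^*$ be independent with $|J|\ge|J^*|=Lq$. The set $U$ of vertices having a right copy in $J$ is nonempty, and

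$$|J|\le L(q-|\bar U|)+L|U|+\min(|U|,t).$$

If $|U|\le q/2$, the right side is at most $Lq-(L\alpha-1)|U|<Lq$, a contradiction. Hence $|J\setminus J^*|>q/2$, while $|J|-|J^*|\le t$. So $J^*$ is $\beta$-isolated with $\beta=1/(8L+4)$. Draw the samples from the network given by Proposition 1.

By eq. 7, $|G_Y|=|G_{J^*}|-2^rt$. By eqs. 18 and 19, the learner can be correct only if

$$\sum_{j=1}^m\zeta_j\ \ge\ LL_N(G_{J^*})-LL_N(G_Y)\ \ge\ 2^rt\,\Psi.$$

The right side is at least a constant times $n^2$. The marginals of $P_{J^*}$ and $P_0$ on $F_j$ differ by $O(\tau)$, so $\mathbb E\zeta_j=O(1+N\tau^2)$. The left side therefore has mean $O(n+N\Delta)$. By Markov's inequality, the learner is correct with probability $O((n+N\Delta)/n^2)$. This is at most $1/10$ for small $c$ and large $n$. ∎

## 5 Discussion

With a margin $\Delta$ and bounded degree, ruling out all wrong structures takes $\Theta(n/\Delta)$ samples in the worst case. The super-exponential number of graphs, which Zuk et al. (2006) identified as the obstacle, can be reduced to an exponential one. It cannot be reduced further, because exponentially many well-separated graphs can nearly fit the same distribution.

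It follows that guarantees for $N\ll n$ need some assumption beyond the margin, whether the learner uses scores or independence tests. This agrees with the logarithmic bounds known under strong faithfulness. In our networks every edge is strong given the other parents of its head, but $I(a_j;v_j\mid C_j)$ is only $O(\Delta/n)$. The information content used by Zuk et al., a minimum over all conditioning sets, is equally small.

As for the penalty, a suitable choice improves on BIC exponentially, yet every choice loses a factor of order $n$. A single price per parameter must be high enough to reject slightly larger graphs that fit the noise. It must also be low enough to reject much smaller graphs that fit slightly worse. Choosing the smallest graph that fits within a tolerance, as in Theorem 1, avoids this conflict.

These are worst-case results. The hard networks lie close to unfaithful ones, and we make no claim about typical parameters. The degree bound in the lower bounds is a large constant, and the learner of Theorem 1 takes exponential time. It remains open to find the smallest in-degree at which linear growth appears, and the exact dependence on the in-degree when it grows with $n$.

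## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37:1034–1054, 1991.

A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. In *AAAI*, 2025.

B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9:241–244, 1988.

E. Brenner and D. Sontag. SparsityBoost: A new scoring function for learning Bayesian network structure. In *UAI*, 2013.

J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. In *EC*, 2020.

C. Canonne, I. Diakonikolas, D. Kane, and A. Stewart. Testing Bayesian networks. In *COLT*, pages 370–448, 2017.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.*, 5:1287–1330, 2004.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

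R. J. Evans. Model selection and local geometry. *Ann. Statist.*, 48:3513–3544, 2020.

R. Foygel and M. Drton. Extended Bayesian information criteria for Gaussian graphical models. In *NIPS*, 2010.

N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *UAI*, pages 274–282, 1996.

R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. In *AISTATS*, 2022.

M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. In *AISTATS*, 2017.

M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, 8:613–636, 2007.

S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. In *COLT*, 2015.

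C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, pages 411–418, 1995.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183, 2018.

M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *PGM*, 2010.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41:436–463, 2013.

S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.*, 41:536–567, 2013.

O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *UAI*, 2006.
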